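# ON THE MINIMAX RATE IN EXPANDING AUTOREGRESSIONS WITH NORMAL ERRORS IN THE VARIABLES

Claude

*Autonomous unpublished manuscript*

A nonparametric autoregression modulo one is observed with normal errors of known variance. The autoregression function is expanding and has a Lipschitz second derivative. The innovations are uniform or Laplace with unknown scale. We show that the minimax rate for the function and for its derivative, in the supremum norm, is $\exp\{-(\log n)^{1/2+o(1)}\}$. This is faster than every power of $1/\log n$ and slower than every power of $1/n$. A logarithmic lower bound holds instead if the innovations are normal, if nearly constant functions are admitted, or if only independent pairs are observed.

*Mathematics Subject Classifications*: 62G08, 62G20, 62M05, 37E10.

*Key words and phrases*: errors in variables, nonparametric autoregression, deconvolution, minimax rate, expanding map, Chebyshev system.

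## 1. Introduction

Normal errors in the variables make nonparametric regression very slow. Fan and Truong [4] showed that the optimal rates over classes of finite smoothness are logarithmic. Zwanzig [14] studied local linear estimation and pointed to the basic difficulty: an observation near $x$ does not tell us that its design point is near $x$. She defined neighborhoods by deconvolution kernels and obtained logarithmic rates for the function and its tangent. Local polynomial estimators for general designs are given in [3]. A compact support helps only slightly, since the rates remain logarithmic [12], [5].

Often the design points form a time series, and the function of interest is the autoregression function. The estimators of [1], [2] and [9] for noisy time series deconvolve single observations or consecutive pairs. Under normal errors and finite smoothness they inherit the logarithmic rates.

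However, later observations also carry information on the position of a design point. For deterministic expansive dynamics with small bounded errors this was used by Lalley and Nobel [10]; see the survey [11]. We ask whether this information improves the rate when the errors are normal and every step of the series is disturbed by a continuously distributed innovation.

We answer this for expanding autoregressions modulo one, with uniform or Laplace innovations and known error variance. The minimax risk lies between
$$\exp\big(-C\sqrt{\log n}\big)\qquad\text{and}\qquad \exp\Big(-c\,\frac{\sqrt{\log n}}{\log\log n}\Big).$$
To our knowledge, no faster than logarithmic rate was known for an autoregression function of finite smoothness with continuous innovations and normal errors. The rate comes from two effects.

- A neighborhood of length $s$ is stretched to a fixed length in about $\log(1/s)$ steps.
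- Fine structure passes through the singularity of the innovation density, losing a power of $s$ at each step.

So resolution $s$ costs roughly $\exp(C\log^2(1/s))$ observations.

Inverting these steps directly would require a growing number of derivatives of the unknown function. We count sign changes instead. If two models differ, some weighted density is positive in one and nonpositive in the other on a short interval. Rolle's theorem lets us double the length of such an interval until it can be detected. The classical tools are Chebyshev systems [7], unbiased estimation of powers of a normal mean [13], Taylor expansion of characteristic functions [12], and moment matching by the Borsuk–Ulam theorem in the manner of [6].

## 2. The model and methods

We identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. On $\mathbb T$, $|\cdot|$ is the distance to the nearest integer. Let $(\xi_j)$ be a stationary Markov chain and let $x_1,\dots,x_n$ be the observations, where
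$$\xi_{j+1}=g(\xi_j)+\varepsilon_j \pmod 1, \tag{1}$$
$$x_j=\xi_j+\delta_j,\qquad \delta_j\sim N(0,\sigma^2). \tag{2}$$
In (2) we take $\xi_j\in[0,1)$, and the sum is a real number. The $\delta_j$ are i.i.d. and independent of the chain. The variance $\sigma^2>0$ is known and arbitrary.

The innovations $\varepsilon_j$ are i.i.d. and independent of the past of the chain. Their density is
$$\frac1{2\tau}\mathbf 1_{[-\tau,\tau]}(t)\quad\text{or}\quad\frac1{2\tau}e^{-|t|/\tau},\qquad \tau\in[\tau_0,\tau_1]\subset(0,\tfrac12). \tag{3}$$
The type is known and $\tau$ is unknown. For fixed $1<\lambda<2<B$, the unknown map $g:\mathbb T\to\mathbb T$ satisfies
$$\lambda\le g'\le B,\qquad |g''|\le B,\qquad |g''(z)-g''(z')|\le B|z-z'|. \tag{4}$$
Let $\Theta$ be the set of all such $\theta=(g,\tau)$. The smoothness in (4) is that of [14]. For $g(z)=2z$ the design points are uniformly distributed, as in [14].

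We write $\|\cdot\|$ for the supremum norm. Positive constants $c,C$ may change from line to line. They depend only on $\lambda,B,\tau_0,\tau_1,\sigma$, and in the lower bounds also on the neighborhood considered there.

Put
$$N=\Big\lfloor\frac{\log n}{500\log\log n}\Big\rfloor,\qquad \mathcal K=\{k\in\mathbb Z^N:|k|_1\le N\}.$$
The set $\mathcal K$ has at most $8^N$ elements. For $k\in\mathcal K$ let
$$\mu_k(\theta)=E_\theta\exp\Big(2\pi\mathrm i\sum_{j=1}^Nk_j\xi_j\Big).$$
With an auxiliary standard normal variable $\zeta$, define the polynomial
$$D_k(x)=\sum_{r<50N}\frac{(2\pi\mathrm i)^r}{r!}\,E_\zeta\big(\langle k,x\rangle+\mathrm i\sigma|k|_2\zeta\big)^r,\qquad x\in\mathbb R^N .$$
Let $\widehat\mu_k$ be the mean of $D_k(x_j,\dots,x_{j+N-1})$ over $1\le j\le n-N+1$.

The **minimum distance estimator** $\widehat\theta=(\widehat g,\widehat\tau)$ is a measurable choice in $\Theta$ which minimizes
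$$\max_{k\in\mathcal K}|\widehat\mu_k-\mu_k(\theta)|$$
up to $e^{-50N}$. It can be chosen from a fixed countable subset of $\Theta$.

## 3. Main result

The proofs in this section use the lemmas of Section 4. The first theorem gives the upper bound for the function and its tangent.

**Theorem 1.** *In the model (1)–(4), for all large $n$,*
$$\sup_{\theta\in\Theta}E_\theta\big(\|\widehat g-g\|+\|\widehat g'-g'\|\big)\le\exp\Big(-c\,\frac{\sqrt{\log n}}{\log\log n}\Big).$$

*Proof.*

1. Given the chain, the expectation of $D_k(x_1,\dots,x_N)$ is $\sum_{r<50N}(2\pi\mathrm i\langle k,\xi\rangle)^r/r!$. Since $|\langle k,\xi\rangle|\le N$,
$$|E\widehat\mu_k-\mu_k(\theta)|\le\frac{(2\pi N)^{50N}}{(50N)!}\le e^{-50N}.$$

2. For $1\le r<50N$ and large $n$, the $L^{2r}$ norm of $\langle k,x\rangle+\mathrm i\sigma|k|_2\zeta$ is at most $N+2\sigma N\sqrt{2r}\le N^2/(2\pi)$. So the $L^2$ norm of $D_k$ is at most $eN^{100N}\le en^{1/5}$.

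   By Lemma 1 the chain satisfies Doeblin's condition uniformly on $\Theta$. Hence correlations between disjoint windows decay geometrically, and $\operatorname{Var}\widehat\mu_k\le CNn^{-3/5}$. By Chebyshev's inequality, $\max_k|\widehat\mu_k-\mu_k(\theta)|\le2e^{-50N}$ outside an event of probability at most
$$C8^NNe^{100N}n^{-3/5}\le n^{-1/2}.$$

3. Outside this event, $\max_k|\mu_k(\widehat\theta)-\mu_k(\theta)|\le5e^{-50N}$. So the expectations under $\widehat\theta$ and $\theta$ of a trigonometric polynomial with frequencies in $\mathcal K$ and norm at most one differ by at most $5\cdot8^Ne^{-50N}\le e^{-N}$. Lemma 6 gives
$$\|\widehat g-g\|\le\exp\big(-c\sqrt{N/\log N}\big).$$
By (4) and the Landau–Kolmogorov inequality (8), $\|\widehat g'-g'\|\le C\|\widehat g-g\|^{2/3}$. On the exceptional event the loss is at most $1+B$. $\square$

The second theorem shows that the power $1/2$ of $\log n$ cannot be improved, whatever the finite smoothness. It also shows that the gain needs singular innovations, expansion, and more than pairs of observations.

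**Theorem 2.** *Fix an integer $\beta\ge3$ and a sufficiently small $C^\beta$ neighborhood $\mathcal U$ of a map $g_0$. Let the innovation law be known. Let $R_n$ be the minimax risk over $\mathcal U$, in the supremum norm, for $g$ or for $g'$. For all large $n$ the following hold.*

1. *In the model (1)–(3) with $g_0(z)=2z$, we have $R_n\ge\exp(-C\sqrt{\log n})$.*
2. *We have $R_n\ge c(\log n)^{-2\beta}$ after any one of the following changes to part 1:*
   - *(a) the innovations are centered normal with positive variance;*
   - *(b) $g_0$ is the constant $1/2$;*
   - *(c) one observes $n$ independent copies of $(x_1,x_2)$, with $\xi_1$ uniform.*

*Proof.* Lemma 8 gives $g_+,g_-\in\mathcal U$ whose distance has the stated order, and whose laws of observations are at total variation distance $o(1)$. The two maps agree outside an arc, so $\|g_+'-g_-'\|\ge\|g_+-g_-\|$. Le Cam's two point bound gives the statements. $\square$

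A factor $\log\log n$ in the exponent remains between the two bounds. Theorem 1 does not cover other innovation laws, maps with critical points, or unknown $\sigma$. We make no claim on the cost of computing $\widehat g$.

## 4. Auxiliary results

Let $q$ be the density of $\varepsilon_j$ modulo one. For continuous $f$ on $\mathbb T$,
$$P(q*f)(y)=\sum_\iota c_\iota f(y-t_\iota), \tag{5}$$
where $P$ is a differential operator of order $\alpha$.

- In the uniform case, $\alpha=1$, $Pf=f'$, $t_1=-\tau$, $t_2=\tau$ and $c_1=-c_2=1/(2\tau)$.
- In the Laplace case, $\alpha=2$, $Pf=f''-\tau^{-2}f$, $t_1=0$ and $c_1=-\tau^{-2}$.

Put $Lf(y)=\sum_{g(z)=y}f(z)/g'(z)$. The transition operator of the chain is
$$Kf(y)=\int f(z)\,q(y-g(z))\,dz=(q*Lf)(y).$$
Therefore
$$PKf(y)=\sum_\iota c_\iota\sum_{z:\ g(z)+t_\iota=y}\frac{f(z)}{g'(z)}. \tag{6}$$
Let $Z(y)$ be the set of points $z$ occurring in (6). It has at most $2B$ points. Their mutual distances are at least $r_0=\min(2\tau_0,1-2\tau_1)/B$.

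We write $J_yf=(f(y),\dots,f^{(\alpha-1)}(y))$. Then
$$J_yKf=\int f(z)\,J_{y-g(z)}q\,dz,\qquad |J_yKf|\le C\|f\|. \tag{7}$$
Let $W^r$ be the space of functions on $\mathbb T$ with bounded weak derivatives up to order $r$. The Landau–Kolmogorov inequality [8] gives
$$\|f^{(j)}\|\le C\|f\|^{1-j/r}\|f\|_{W^r}^{j/r},\qquad 0\le j\le r. \tag{8}$$

**Lemma 1.** *Uniformly on $\Theta$:*

1. *$K$ is bounded from $W^r$ to $W^{r+\alpha}$ for $r=0,1,2$.*
2. *There is $j_0$ with $K^{j_0}f\ge c$ for every probability density $f$.*
3. *The stationary density $p$ is unique, $p\ge c$ and $\|p\|_{W^{\alpha+2}}\le C$.*

*Proof.*

1. By (4), $L$ is bounded on $W^r$ for $r\le2$. Now use (5).

2. We have $Kf\le\|q\|$. By part 1, $K^2f$ is uniformly Lipschitz, so it exceeds $1/2$ on an arc of fixed length.

   Suppose a density is at least $a$ on an arc of length $l$. Its image under $L$ is at least $a/B$ on an arc of length $\min(\lambda l,1)$. Some arc of length $(\lambda-1)l/2$ has $q$-mass at least $(\lambda-1)l/2$. So the image under $K$ is at least $a(\lambda-1)l/(2B)$ on an arc of length $\min((\lambda+1)l/2,1)$. A bounded number of such steps covers $\mathbb T$.

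3. Part 2 gives Doeblin's condition. Apply parts 1 and 2 repeatedly to $p=Kp$. $\square$

From now on trigonometric polynomials are real.

**Lemma 2.**

1. *Let $Z$ have at most $4B$ points, all at distance at least $r>0$ from $x$. There is a trigonometric polynomial $\psi_{x,Z}$, of degree bounded in terms of $r$ and $B$, which vanishes on $Z$ and satisfies*
$$\psi_{x,Z}(x)=1,\qquad0\le\psi_{x,Z}(z)\le\cos^2\pi(z-x).$$
2. *There are constants $r_1,M_0$ with the following property. Let $Z\ne\emptyset$ have at most $4B$ points, all within $r_1$ of $Z(y)$. For every integer $M\ge M_0$ and every $v\in\mathbb R^\alpha$ there is a trigonometric polynomial $\chi$ of degree at most $CM$ with*
$$J_yK(\chi p)=v,\qquad|\chi(z)|\le CM|v|\min\{1,C\operatorname{dist}(z,Z)\}^M .$$

*Proof.*

1. Put $t(z)=\sin^2\pi(z-x)$ and $t_*=\sin^2\pi r$. Take
$$\psi_{x,Z}=(1-t)^D\prod_{z'\in Z}\big(1-t/t(z')\big)^2 .$$
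The product is at most $1$ where $t\le t_*$, and at most $t_*^{-8B}$ elsewhere. Choose $D$ with $(1-t_*)^{D-1}t_*^{-8B}\le1$.

2. Put $e_1=0$ in the uniform case, and $e_1=1/4$, $e_2=3/4$ in the Laplace case. In the latter case $q(z)$ is proportional to $\cosh((z-\frac12)/\tau)$ on $[0,1]$. So in both cases the matrix with columns $J_{e_i}q$ has a bounded inverse, and $q$ is smooth near each $e_i$.

   Choose $z_i$ with $g(z_i)=y-e_i$. Its distance from $Z(y)$ is at least $2r_1:=\min(\tau_0,1/4)/B$. Put
$$\chi_i=\psi_{z_i,Z}^M\Big/\int\psi_{z_i,Z}^M\,p .$$
By Bernstein's inequality $\psi_{z_i,Z}$ is uniformly Lipschitz. So it is at most $C\operatorname{dist}(z,Z)$, and the integral is at least $c/M$. By the cosine bound, the densities $\chi_ip$ concentrate at $z_i$ uniformly as $M\to\infty$. Hence $J_yK(\chi_ip)\to J_{e_i}q$ by (7). For $M\ge M_0$, a combination of the $\chi_i$ with coefficients bounded by $C|v|$ has the required properties. $\square$

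A **weight** is a trigonometric polynomial $\Psi$ in finitely many of the variables $z_0,z_{-1},z_{-2},\dots$. It has **size** at most $N$ if it depends only on $z_0,\dots,z_{-N+1}$ and all its frequencies satisfy $|k|_1\le N$. Its weighted density is
$$f_\Psi(y)=p(y)\,E_\theta\big[\Psi(\xi_0,\xi_{-1},\dots)\mid\xi_0=y\big].$$
Thus $f_1=p$, $|f_\Psi|\le C\|\Psi\|$ and $\int f_\Psi=E_\theta\Psi$.

Multiplying $\Psi$ by $\psi(z_0)$ multiplies $f_\Psi$ by $\psi$. Let $S\Psi$ arise from $\Psi$ by replacing each $z_j$ with $z_{j-1}$. By the Markov property, $f_{S\Psi}=Kf_\Psi$. In particular every $f_\Psi$ is continuous.

We now compare two parameters $\theta,\tilde\theta\in\Theta$. Objects belonging to $\tilde\theta$ carry a tilde. Put
$$\rho=\max_\iota\|g+t_\iota-\tilde g-\tilde t_\iota\|.$$
We say that $\Psi$ **separates on the arc $I$ with margin $a>0$** if
$$\|\Psi\|\le1,\qquad f_\Psi\ge a\ \text{ on } I,\qquad\tilde f_\Psi\le0\ \text{ on } I.$$

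**Lemma 3.** *If $\rho>0$ is sufficiently small, a weight of size at most $C$ separates on an arc of length $c\sqrt\rho$ with margin $c\rho^2$.*

*Proof.*

1. Let $\rho$ be attained at the point $x$ and the index $\iota$. Put $y=\tilde g(x)+\tilde t_\iota$ and $Z=Z(y)\cup\tilde Z(y)$. There is $x'\in Z(y)$ with $\rho/B\le|x-x'|\le\rho$. All points of $Z\setminus\{x,x'\}$ have distance at least $r_0/2$ from $x$, and $Z$ lies within $\rho$ of $Z(y)$. Put
$$\psi(z)=\sin\big(2\pi(z-x')\big)\,\psi_{x,Z\setminus\{x,x'\}}(z)+\chi(z).$$
Here $\chi$ comes from Lemma 2 with this $Z$ and $M=M_0$, and is chosen so that $J_yK(\psi p)=0$. The degree and the norm of $\psi$ are bounded. Moreover $\psi$ vanishes on $Z\setminus\{x\}$ and $|\psi(x)|\ge c\rho$.

2. Since $x\in\tilde Z(y)\setminus Z(y)$, formula (6) gives $PK(\psi p)(y)=0$ and $|\tilde P\tilde K(\psi\tilde p)(y)|\ge c\rho$. Put
$$u=K(\psi p)/p,\qquad\tilde u=\tilde K(\psi\tilde p)/\tilde p .$$
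All derivatives of $u$ of order $0,\dots,\alpha$ vanish at $y$, while one of those of $\tilde u$ has modulus at least $c\rho$. Both functions are bounded in $W^r$, where $r=\alpha+2$. With $\Delta=\|u-\tilde u\|$, inequality (8) gives
$$\Delta\ge c\rho^{r/2}\ge c\rho^2,\qquad\|u'-\tilde u'\|\le C\Delta^{1-1/r}.$$

3. After changing the sign of $\psi$ if necessary, $u(y_0)-\tilde u(y_0)=\Delta$ for some $y_0$. Take a trigonometric polynomial $\psi_0$ of degree at most two and bounded norm whose derivatives of order less than $r$ at $y_0$ agree with those of $(u+\tilde u)/2$. Within distance $c\Delta^{1/r}$ of $y_0$ we have
$$u-\tilde u\ge\Delta/2,\qquad|(u+\tilde u)/2-\psi_0|\le\Delta/8 .$$
There $u-\psi_0\ge\Delta/8$ and $\tilde u-\psi_0\le0$. The weight $\Psi=c\,(\psi(z_{-1})-\psi_0(z_0))$ has $f_\Psi=cp(u-\psi_0)$ and $\tilde f_\Psi=c\tilde p(\tilde u-\psi_0)$. $\square$

The next lemma is a quantitative form of a classical property of Chebyshev systems.

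**Lemma 4.** *Let $U$ be a compact interval of length $l$. Let $u_0$ and $w_1,\dots,w_d\ge\omega>0$ be continuous on $U$. Consider the system $u_j'=w_ju_{j-1}$, $1\le j\le d$.*

1. *If $u_0\ge a>0$, there is a solution in which each of $u_1,\dots,u_d$ has a zero, and there are intervals $U_0<\dots<U_d$ in $U$ of length $l/(2d+2)$ with*
$$(-1)^{d-i}u_d\ge a\Big(\frac{\omega l}{2d(d+1)^2}\Big)^d\quad\text{on }U_i .$$
2. *If $u_0\le0$, no solution admits points $z_0<\dots<z_d$ with $(-1)^{d-i}u_d(z_i)>0$ for all $i$.*

*Proof.*

1. Divide $U$ by $d$ nodes into $d+1$ equal pieces. For $u_0=0$, Rolle's theorem shows that only the zero solution has $u_d$ vanishing at all nodes. So for the given $u_0$ the $d$ constants of integration can be chosen such that $u_d$ vanishes at the nodes.

   By Rolle's theorem and $u_0>0$, each $u_j$ then has exactly $j$ zeros, and the zeros of $u_{j-1}$ lie strictly between them. So these zeros are simple, and by induction $u_j$ is positive after its last zero. Thus $u_d$ has the sign $(-1)^{d-i}$ inside piece number $i$, and $|u_d|$ is monotone or unimodal there.

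   Let $\gamma>0$. The interval $U$ splits into $j$ intervals on which $u_j$ is monotone. On each, the set where $|u_j|<a(\omega\gamma)^j$ and $|u_{j-1}|\ge a(\omega\gamma)^{j-1}$ has measure at most $2\gamma$. By induction, $\{|u_d|<a(\omega\gamma)^d\}$ has measure at most $d(d+1)\gamma$. Take $\gamma=l/(2d(d+1)^2)$. In each piece the complement of this set is an interval of length at least $l/(2d+2)$.

2. The mean value theorem would give $d$ points where $u_{d-1}$ alternates in sign, the last sign being positive. Repeating this gives a point with $u_0>0$. $\square$

The following doubling step is the main part of the upper bound.

**Lemma 5.** *There are constants $s_*,M_1,C_*$ with the following property. Let $4\rho/(\lambda-1)\le s\le s_*$ and let $M\ge M_1$ be an integer. Suppose $\Psi$ separates on an arc of length $s$ with margin $a\ge s^{M/2}$. Then a weight, whose size exceeds that of $\Psi$ by at most $C_*M$, separates on an arc of length $2s$ with margin*
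$$a\,(s/M)^{C_*}e^{-C_*Ms}.$$

*Proof.* Fix an even integer $b$ with $\lambda^b\ge8(\alpha b+1)$ and put $d=\alpha b$.

1. *The intervals.* Let $G,\tilde G:\mathbb R\to\mathbb R$ be lifts of $g+t_1$ and $\tilde g+\tilde t_1$ with $|G-\tilde G|\le\rho$. Lift the arc to an interval $I$ with center $y_0$, and let $I_0$ be its middle half. For $0\le j\le b$ put
$$y_j=G^j(y_0),\qquad I_j=G^j(I_0),\qquad U=I_b,\qquad\tilde I_j=\tilde G^{\,j-b}(U).$$
The inverses of $G$ and $\tilde G$ contract by $1/\lambda$ and differ by at most $\rho/\lambda$. So $\tilde I_j$ lies within $\rho/(\lambda-1)\le s/4$ of $I_j$. Hence $\tilde I_0\subset I$, and $I_j\cup\tilde I_j$ lies within $Cs$ of $y_j$. The length of $U$ is at least $4(d+1)s$.

   For $j<b$ let $\psi_j=\psi_{y_j,\,Z(y_{j+1})\setminus\{y_j\}}$. On $I_j\cup\tilde I_j$ we have $e^{-CMs}\le\psi_j^M\le1$.

2. *An exact system.* Consider
$$P\varphi_{j+1}=c_1\Big(\frac{\psi_j^M\varphi_j}{g'}\Big)\circ G^{-1}\quad\text{on }I_{j+1},\qquad0\le j<b,\qquad\varphi_0=f_\Psi. \tag{9}$$
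In the uniform case put $u_j=\varphi_j\circ G^{j-b}$. In the Laplace case put $E_j(y)=e^{(y-y_j)/\tau}$ and
$$u_{2j}=(-1)^j(E_j\varphi_j)\circ G^{j-b},\qquad u_{2j-1}=(-1)^j\Big(\frac{\varphi_j'+\varphi_j/\tau}{E_j}\Big)\circ G^{j-b}.$$
Note that $((\varphi_j'+\varphi_j/\tau)/E_j)'=P\varphi_j/E_j$. So in both cases (9) becomes the system of Lemma 4 on $U$, with $ce^{-CMs}\le w_j\le C$ and $ca\le u_0\le C$. As $b$ is even, $u_d$ equals $\varphi_b$ times a factor between $c$ and $C$.

   Take the solution from the first part of Lemma 4. Each of $u_1,\dots,u_d$ has a zero, so they are all bounded by $C$. Hence $|J_{y_j}\varphi_j|\le C$ for $j\ge1$. There are intervals $U_0<\dots<U_d$ of length at least $2s$ with
$$(-1)^{d-i}\varphi_b\ge a_1:=c\,a\,s^de^{-CMs}\quad\text{on }U_i. \tag{10}$$

3. *Realization by weights.* Put $\Psi_0=\Psi$, $f_j=f_{\Psi_j}$ and
$$\Psi_{j+1}=S\big(\psi_j^M(z_0)\Psi_j+\chi_j(z_0)\big),\qquad\text{so that}\quad f_{j+1}=K(\psi_j^Mf_j+\chi_jp).$$
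Here $\chi_j$ comes from Lemma 2 with $Z=Z(y_{j+1})$, and is chosen so that $J_{y_{j+1}}f_{j+1}=J_{y_{j+1}}\varphi_{j+1}$. By (7) and induction, $\|\Psi_j\|\le CM^j$. The size grows by at most $CM$.

   Let $y\in I_{j+1}$. Every point of $Z(y)$ lies within $Cs$ of $Z(y_{j+1})$. So $|\chi_j|\le CM^b(Cs)^M$ at all these points, and $\psi_j\le Cs$ at all of them except $G^{-1}(y)$. By (6), the $f_j$ satisfy (9) up to errors bounded by $C\kappa$, where $\kappa=M^b(Cs)^M$. The initial values agree and the coefficients are bounded. Therefore
$$|f_b-\varphi_b|\le C\kappa\quad\text{on }U. \tag{11}$$

4. *The second model.* For $y\in\tilde I_{j+1}$, every point of $\tilde Z(y)$ also lies within $Cs$ of $Z(y_{j+1})$, because $\rho\le Cs$. Only $\tilde G^{-1}(y)$ lies near $y_j$. So the functions $\tilde f_j=\tilde f_{\Psi_j}$ satisfy, up to $C\kappa$, the system (9) formed with $\tilde P,\tilde c_1,\tilde g,\tilde G,\tilde I_j$ and the same $\psi_j$.

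   Let $\tilde\varphi_j$ be the exact solution of this system with $\tilde\varphi_0=\tilde f_\Psi$ and with the initial values of $\tilde f_j$ at a point of $\tilde I_j$. As before, $|\tilde f_b-\tilde\varphi_b|\le C\kappa$ on $U$.

   These initial values are not under our control. But $\tilde\varphi_0\le0$ on $\tilde I_0$. By the second part of Lemma 4 there is an index $i$ with $(-1)^{d-i}\tilde\varphi_b\le0$ on the whole of $U_i$. Together with (10) and (11),
$$(-1)^{d-i}f_b\ge a_1-C\kappa,\qquad(-1)^{d-i}\tilde f_b\le C\kappa\qquad\text{on }U_i .$$

5. *Conclusion.* Since $a\ge s^{M/2}$,
$$\kappa/a_1\le CM^bs^{-d}\big(Ce^{Cs}s^{1/2}\big)^M .$$
This is smaller than any prescribed constant if $s_*$ is small and $M_1$ is large. Consider the weight $(-1)^{d-i}\Psi_b-a_1/(2\|p\|)$. On $U_i$ its weighted density is at least $a_1/4$ under $\theta$. Under $\tilde\theta$ it is nonpositive there, because $\tilde p\ge c$. Dividing the weight by $CM^b$ finishes the proof. $\square$

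**Lemma 6.** *Let $N$ be sufficiently large. Suppose $|E_\theta\Psi-E_{\tilde\theta}\Psi|\le e^{-N}$ for all weights of size at most $N$ with $\|\Psi\|\le1$. Then*
$$\|g-\tilde g\|\le\exp\big(-c\sqrt{N/\log N}\big).$$

*Proof.*

1. Put $q_1=Ee^{2\pi\mathrm i\varepsilon_j}$. This number is positive and strictly decreasing in $\tau$. The functions $p$ and $q_1e^{2\pi\mathrm ig}p$ are uniformly Lipschitz. Their Fourier coefficients are $Ee^{-2\pi\mathrm ik\xi_{-1}}$ and $Ee^{2\pi\mathrm i(\xi_0-k\xi_{-1})}$.

   By Fejér's theorem and the hypothesis, both functions differ from their counterparts under $\tilde\theta$ by $o(1)$ as $N\to\infty$, uniformly in the parameters. So $\|g-\tilde g\|$ and $|\tau-\tilde\tau|$ are $o(1)$. Hence $\|g-\tilde g\|\le\rho=o(1)$. We may assume $\rho>0$. Then $\ell=\log(1/\rho)$ is large.

2. Decrease $s_*$ so that $s_*\le\min(1/e,1/(12C_*))$, and put $A=4C_*$. Lemma 3 gives separation on an arc of length $s_0=c\sqrt\rho\ge4\rho/(\lambda-1)$ with margin at least $e^{-3\ell}$. Put $s_j=2^js_0$, and let $j_*$ be the first index with $s_{j_*}>s_*$. Then $j_*\le\ell$ and $\sum_{j<j_*}s_j\le2s_*$.

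   We apply Lemma 5 for $j=0,\dots,j_*-1$ with
$$M=m_j=\big\lceil2A\ell^2/\log(1/s_j)\big\rceil\in[2A\ell,\,3A\ell^2].$$
A step is allowed if the current margin is at least $e^{-A\ell^2}$. After any number of these steps, minus the logarithm of the margin is at most
$$3\ell+C_*\ell\big(\ell+\log(3A\ell^2)\big)+6C_*s_*A\ell^2\le A\ell^2 .$$
So all steps are allowed. We obtain a weight $\Psi$ which separates on an arc of length $s_*$ with margin $e^{-A\ell^2}$. The numbers $\log(1/s_j)\ge1$ form an arithmetic progression, so the size of $\Psi$ is at most $C\sum_jm_j\le C\ell^2\log\ell$.

3. Let $y$ be the center of this arc. Put $\Psi^*=\Psi\cos^{2M}\pi(z_0-y)$, where $M=\lceil C\ell^2\rceil$ with $C$ large. Then
$$E_\theta\Psi^*-E_{\tilde\theta}\Psi^*\ge ce^{-A\ell^2}/M-C\cos^{2M}(\pi s_*/2)\ge e^{-2A\ell^2}.$$
This contradicts the hypothesis if $N\ge C\ell^2\log\ell$. Hence $\ell\ge c\sqrt{N/\log N}$. $\square$

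Now we turn to the lower bounds. We use bounded functions $H$ on $\mathbb T$ with values in $L^1$ spaces, and $\otimes$ denotes the product of functions of different variables. If $H$ is $C^k$ near a compact set $V$, put
$$\|H\|_{k,V}=\sup_{\mathbb T}\|H\|_1+\sum_{r=1}^k\frac1{r!}\sup_V\|H^{(r)}\|_1 .$$
By Leibniz' rule this is submultiplicative under $\otimes$.

For $z\in[0,1)$ let $\Phi(z)\in L^1(\mathbb R)$ be the $N(z,\sigma^2)$ density. Since $\|\Phi^{(r)}\|_1\le\sigma^{-r}\sqrt{r!}$, we have $\|\Phi\|_{k,V}\le C$ whenever $0\notin V$. Let $T$ be the set of the $t_\iota$, so that $T=-T$. Repeated differentiation of (5) gives
$$\|q*H\|_{k+1,V}\le C^{k+1}\|H\|_{k,V+T}. \tag{12}$$

**Lemma 7.** *Let $g_0(z)=2z$ or $g_0\equiv1/2$. Let $I$ be the arc with center $x$ and radius $w\le1/8$, and let $I'$ be the arc with center $g_0(x)$ and radius $2w$. For every $m\ge1$ there is a smooth $h$, supported in the interior of $I$, such that $g_\pm=g_0\pm h\in\mathcal U$, $\|h\|\ge c(w/m^2)^\beta$, and for all $F,A$,*
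$$\Big\|\int F(z)\otimes\big[A(g_+(z))-A(g_-(z))\big]dz\Big\|_1\le C\|F\|_{m,I}\|A\|_{m,I'}(2w)^m. \tag{13}$$

*Proof.* Divide $I$ into $R=2m^2+1$ equal arcs. On each place a rescaled copy $h_i$ of a fixed smooth bump, of height $c(w/R)^\beta$. Consider $h=\sum a_ih_i$ with $\max|a_i|=1$. For small $c$, the maps $g_\pm$ belong to $\mathcal U$ and send $I$ into $I'$.

The $2m^2$ integrals
$$\int_I(z-x)^j\big[h(z)^k-(-h(z))^k\big]dz,\qquad0\le j<2m,\quad0\le k<m,$$
are odd continuous functions of $(a_i)$. By the Borsuk–Ulam theorem they have a common zero. For this $h$, the integral in (13) vanishes when $F$ and $A$ are polynomials of degree less than $m$ on $I$ and $I'$. Taylor's formula gives (13). $\square$

**Lemma 8.** *In each case of Theorem 2 there are $g_\pm\in\mathcal U$, equal outside an arc, whose laws of observations have total variation distance $o(1)$. Their distance is at least $\exp(-C\sqrt{\log n})$ in part 1, and at least $c(\log n)^{-2\beta}$ in part 2.*

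*Proof.*

1. *Reduction to one transition.* Leave case 2(c) aside for now. Doeblin's condition holds by Lemma 1 in part 1, and in one step in cases 2(a) and 2(b). So at a cost $o(1)$ we may start the chain at time $-n$ from the uniform law. We may also reveal all of $x_{-n},\dots,x_n$.

   We change $g_+$ into $g_-$ one transition at a time. Let $g_{(j)}\in\{g_+,g_-\}$ be the map used at time $j$. Let $F_j(z)$ be the joint density of $(x_{-n},\dots,x_j)$ and $\xi_j$, taken at $\xi_j=z$. Let $A_j(y)$ be the conditional density of $(x_{j+1},\dots,x_n)$ given $g_{(j)}(\xi_j)=y$. Then $F_{-n}=\Phi$, $A_n=1$ and
$$F_{j+1}=\Big(\int F_j(z)\,q(\cdot-g_{(j)}(z))\,dz\Big)\otimes\Phi,\qquad A_{j-1}=q*\big(\Phi\otimes(A_j\circ g_{(j)})\big). \tag{14}$$
Also $\|F_j(z)\|_1\le\|q\|$ and $\|A_j(y)\|_1=1$. The density of the observations is $\int F_j(z)\otimes A_j(g_{(j)}(z))\,dz$. So the effect of each of the $2n$ changes is bounded by (13).

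2. *Part 1: choice of the arc.* Let $m=\lceil\sqrt{2\log n}\rceil$ and $w=e^{-Dm}$, with a large constant $D$. Write $\Gamma(V)=2V+T$. We choose the center $x$ so that
$$\Gamma^i(I)\cap(I\cup\{0\})=\emptyset\quad(1\le i\le m),\qquad\Gamma^i(\{0\})\cap I=\emptyset\quad(0\le i\le m). \tag{15}$$
A condition with index $i\ge1$ can fail only if $(2^i-1)x+t$, $2^ix+t$ or $x-t$ is within $2^{i+1}w$ of an integer, for one of the at most $2^i$ points $t\in\Gamma^i(\{0\})$. The condition with $i=0$ excludes $|x|\le w$. The excluded centers have measure at most $C4^mw<1$, so a suitable $x$ exists.

3. *Part 1: smoothness.* Put $I_i=\Gamma^i(I)$ and $V_i=\{z:\Gamma^i(\{z\})\cap I\ne\emptyset\}$. By (15) these compact sets avoid $0$ for $0\le i\le m$, and they avoid $I$ for $1\le i\le m$.

   The maps $g_\pm$ equal $2z$ outside $I$, and $g_\pm(I)=2I$ by monotonicity. So for $i<m$ their inverse branches near $V_i+T$ are those of $2z$, and these branches send $V_i+T$ into $V_{i+1}$. By (12) and (14),
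$$\|F_{j+1}\|_{k+1,V_i}\le C^{k+1}\|F_j\|_{k,V_{i+1}},\qquad\|A_{j-1}\|_{k+1,2I_i}\le C^{k+1}\|A_j\|_{k,2I_{i+1}} .$$
Each $F_j$ is continuous outside $0$, and each $A_j$ is continuous. Iterating $m$ times, or until an end of the series is reached, we get
$$\|F_j\|_{m,I}+\|A_j\|_{m,I'}\le e^{Cm^2},$$
with $C$ independent of $D$. For large $D$ the right side of (13) is at most $e^{-m^2}\le n^{-2}$. The total variation distance is therefore $o(1)$, and $\|h\|\ge\exp(-C\sqrt{\log n})$.

4. *Part 2.* We show that $\|F_j\|_{m,I}+\|A_j\|_{m,I'}\le C^m$ for a fixed center $x$ and all small $w$.

   In case (a) take $x=1/2$. The wrapped normal density satisfies $\sum_r\|q^{(r)}\|/r!<\infty$, and the bound follows from (14).

   In case (b) take $x\notin\{0\}\cup(\frac12+T)$. The maps $g_\pm$ take values in $I'$, and the derivatives of $q$ of order $r$ are bounded by $C^{r+1}$ on $I-I'$. This bounds $F_j$. Near $I'+T$ the maps $g_\pm$ are constant and $\Phi$ is smooth, so (12) bounds $A_j$.

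   In case (c) each pair involves one transition, with $F=\Phi$ and $A=q*\Phi$. Take $x\ne0$ with $0\notin2x+T$ and use (12).

   Now fix $w$ small and put $m=\lceil\log n\rceil$. The right side of (13) is at most $Ce^{-2m}\le Cn^{-2}$. Summing over the transitions, or over the independent pairs, gives total variation distance $o(1)$. Finally, $\|h\|\ge c(\log n)^{-2\beta}$. $\square$
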